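\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{prop}[lemma]{Proposition}
\newtheorem{cor}[lemma]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[lemma]{Definition}
\newtheorem{remark}[lemma]{Remark}
\numberwithin{equation}{section}

\newcommand\EE{\mathbb{E}}
\newcommand\RR{\mathbb{R}}
\newcommand\bP{\mathbf{P}}
\newcommand\MM{\mathcal{M}}
\newcommand\cC{\mathcal{C}}
\newcommand\cE{\mathcal{E}}
\newcommand\cI{\mathcal{I}}
\newcommand\ve{\varepsilon}
\newcommand\bmu{{\bar\mu}}
\newcommand\Smu{S_\bmu\MM}
\newcommand\Tmu{T_\bmu\MM}
\DeclareMathOperator\CAT{CAT}

\begin{document}

\title[Entropy threshold for random tangent fields]{An entropy threshold
in the central limit theorem for random tangent fields}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The random tangent fields of a localized finite-variance measure on a
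$\CAT(\kappa)$ space obey a central limit theorem when the unit tangent
sphere is small enough.  Among regular (geometrically decaying) bounds on
the entropy numbers of the sphere, those that guarantee the theorem are
characterized exactly.  The condition is strictly weaker than Dudley's.
For example, the covering number bound
$\log N(r) = O(r^{-2}(\log\log\frac1r)^{-\beta})$ suffices if $\beta > 2$,
whereas for $\beta \leq 2$ it holds in a compact $\CAT(0)$ example whose
Gaussian tangent field is unbounded.  The same threshold governs empirical
Fr\'echet functions on compact $\CAT(0)$ spaces.
\end{abstract}

\maketitle
\tableofcontents

\section*{Introduction}

\noindent
A sample mean can be examined one direction at a time.  Given i.i.d.\
vectors $X_1,X_2,\dots$ of finite variance in a separable Hilbert space,
the fluctuation along a unit vector~$V$ is
$$
  G_n(V) = \frac1{\sqrt n}\sum_{i=1}^n
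  \bigl(\langle X_i,V\rangle - \EE\langle X_i,V\rangle\bigr).
$$
Linearity makes the central limit theorem (CLT) hold uniformly in~$V$, no
matter how large the set of directions is.  The formula retains its meaning
at the Fr\'echet mean~$\bmu$ of a measure on a space~$\MM$ with curvature
bounded above: the $X_i$ are logarithms of the sample points, the pairing
is defined by angles, and $V$ runs over the unit tangent sphere~$\Smu$.
But linearity is gone, and the size of~$\Smu$ comes into play.

Mattingly, Miller, and Tran introduced these random tangent fields and
showed that they converge to a Gaussian field when $\MM$ is stratified
\cite[Theorem~2]{MMT}, a result on which their CLTs for Fr\'echet means
rest~\cite{MMT2}.  They point out \cite[Remark~1.10]{MMT} that
stratification serves a single purpose: it gives a polynomial bound on the
number $N(r)$ of balls of radius~$r$ needed to cover~$\Smu$.  Lammers,
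Tran, and Huckemann \cite[Theorem~6.1]{LTH} also prove a CLT under a
polynomial bound.  The question here is how far that bound can be relaxed.

General theory gives a first answer.  The summands of~$G_n$ are Lipschitz
in~$V$, so the theorem of Jain and Marcus~\cite{JM} yields the CLT under
Dudley's condition $\int_0^1\sqrt{\log N(r)}\,dr < \infty$.  This allows
$$
  \log N(r) = O\bigl(r^{-2}(\log\tfrac1r)^{-\beta}\bigr)
  \quad\text{with } \beta > 2.
$$
For general Lipschitz fields Dudley's condition cannot be improved in terms
of covering numbers alone.  For tangent fields it can.  Their CLT holds,
for all localized measures of finite variance, as soon as
$$
  \log N(r) = O\bigl(r^{-2}(\log\log\tfrac1r)^{-\beta}\bigr)
  \quad\text{with } \beta > 2,
$$
and it can fail when $\beta = 2$ (Corollary~\ref{c:loglog}).

More generally, suppose that $2^{2^j}$ balls of radius $O(\ve_j)$
cover~$\Smu$, where the ratios $\ve_{j+1}/\ve_j$ stay away from $0$
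and~$1$.  Dudley's condition reads $\sum_j 2^{j/2}\ve_j < \infty$.  The
main result is that the covering hypothesis guarantees the CLT if and
only~if
$$
  \sum_{p} \ve_p \Bigl(\sum_{j<2^p} 2^j\ve_j^2\Bigr)^{1/2} < \infty.
$$
Theorem~\ref{t:clt} proves sufficiency.  For each such sequence with
divergent series, Theorem~\ref{t:example} constructs a compact $\CAT(0)$
space whose Gaussian tangent field is unbounded.  Both theorems also treat
the empirical Fr\'echet function of a compact $\CAT(0)$ space.

The shape of the series has two sources.  First, the sphere carries the
data as well as the index~$V$.  The $2^{2^j}$ directions at scale~$\ve_j$
make their full contribution only if about $2^j$ data points tell them
apart, and covering the sphere by that many balls already gives
precision~$\ve_p$, where $2^p \approx j$.  Second, curvature bounded above
forces the scales~$j$ to share one budget, so that they combine as a sum of
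squares.  This is the square function estimate in
Proposition~\ref{p:square}.  The example spends the budget optimally.

Several ideas are borrowed.  That convexity can improve chaining through a
telescoping sum is familiar from Talagrand's ellipsoid theorem \cite{Tal}
and van Handel's interpolation method~\cite{vH}; there the gain comes from
the shape of the index set, and here from the functions that are averaged.
The cost function in Section~\ref{s:square} is a rescaled Moreau--Yosida
functional (see~\cite{Bac}), and the optimality condition applied to it
comes from rate--distortion theory and mixture likelihoods~\cite{Bla,Lin}.
The example is built from orthant spaces~\cite{MOP}.  Indexing points by
all subsets of a finite set is a known way to defeat uniform convergence
for convex losses~\cite{SSSS}; the task here is to do so with a $\CAT(0)$
metric, at all scales at once, and within a prescribed entropy.

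\section{Prerequisites}\label{s:prereqs}

\noindent
See \cite{BH} for the metric geometry.  A geodesic space is $\CAT(0)$ if
the point $w$ at fraction $\lambda \in [0,1]$ of any geodesic from $v$
to~$q$ satisfies, for all~$x$,
\begin{equation}\label{eq:cat}
  d(x,w)^2 \leq (1-\lambda)d(x,v)^2 + \lambda d(x,q)^2
  - \lambda(1-\lambda)d(v,q)^2.
\end{equation}
This class is closed under convex subsets, $\ell^2$-products, and gluing at
a point.  The distance to a complete convex subset is a convex function.

Let $\MM$ be a complete locally compact $\CAT(\kappa)$ space.  Measures are
Borel probability measures.  A measure~$\mu$ has \emph{finite variance} if
its \emph{Fr\'echet function} $F(v) = \frac12\int d(x,v)^2\mu(dx)$ is
finite.  Following~\cite{MMT}, it is \emph{localized} if $F$ has a unique
minimizer~$\bmu$, is convex near~$\bmu$, and $\mu$-almost every point has a
unique shortest path to~$\bmu$.  Every measure on a compact $\CAT(0)$ space
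is localized.

The \emph{unit tangent sphere} $\Smu$ is the completed space of directions
at~$\bmu$, and the \emph{tangent cone} $\Tmu$ is the Euclidean cone over
it, with pairing and metric
$$
  \langle V,W\rangle = \|V\|\|W\|\cos\angle(V,W),
  \qquad
  d(V,W)^2 = \|V\|^2 + \|W\|^2 - 2\langle V,W\rangle.
$$
It is a complete $\CAT(0)$ space \cite[Theorem~II.3.19]{BH}, and $\Smu$ is
given the induced metric.  The vector $\log_\bmu x$ has length $d(\bmu,x)$
and points along the shortest path to~$x$.

\begin{defn}
Let $x_1,x_2,\dots$ be independent with localized finite-variance
law~$\mu$, and put $X_i = \log_\bmu x_i$.  The \emph{empirical tangent
field} $G_n$ on~$\Smu$ is given by the first display of the Introduction.
The \emph{Gaussian tangent field}~$G$ is the centered Gaussian field with
the covariance of~$G_1$.  The \emph{empirical Fr\'echet function} is
$F_n(v) = \frac1{2n}\sum_{i=1}^n d(x_i,v)^2$.
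\end{defn}

\begin{defn}\label{d:regular}
A positive sequence $\ve = (\ve_j)_{j\geq1}$ is \emph{regular} if there is
$\theta > 0$ with $\theta\ve_j \leq \ve_{j+1} \leq (1-\theta)\ve_j$ for
all~$j$.  A metric space is \emph{$\ve$-bounded} if, for some constant~$C$
and every~$j$, it is covered by $2^{2^j}$ balls of radius~$C\ve_j$.  Set
$$
  \cI(\ve) = \sum_{p\geq1} \ve_p
  \Bigl(\sum_{1\leq j<2^p} 2^j\ve_j^2\Bigr)^{1/2}.
$$
\end{defn}

Throughout, $\ve$ is regular, and $C$ denotes constants that may depend
on~$\ve$ and on the space, and may change from line to line.  Regularity
gives $\sum_{i\geq j}\ve_i \leq C\ve_j$ and $1/\ve_j \leq 2^{Cj}$.  Powers
of~$2$ may have negative exponents.

\begin{lemma}\label{l:shift}
A space that is covered, for every~$j$, by $2^{C2^j}$ sets of diameter at
most $C\ve_j$ is $\ve$-bounded.  If the unit sphere of a Euclidean cone is
$\ve$-bounded, then so is every ball about the apex.
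\end{lemma}
\begin{proof}
Shifting $j$ by a constant changes $\ve_j$ by a bounded factor, which
proves the first claim.  The second follows by rounding lengths to
multiples of~$\ve_j$.
\end{proof}

\section{The threshold for random tangent fields}\label{s:results}

\noindent
The proofs of the two theorems occupy Sections~\ref{s:clt}
and~\ref{s:example}.  Spaces of continuous functions carry the supremum
norm.

\begin{theorem}[CLT below the threshold]\label{t:clt}
Fix a regular sequence with $\cI(\ve) < \infty$.
\begin{enumerate}
\item
Let $\mu$ be a localized finite-variance measure on a complete locally
compact $\CAT(\kappa)$ space~$\MM$.  If $\Smu$ is $\ve$-bounded, then $G$
has a continuous version and $G_n \to G$ in distribution in
$\cC(\Smu,\RR)$.
\item
For every measure on a compact $\ve$-bounded $\CAT(0)$ space~$K$, the
fields $\sqrt n\,(F_n - F)$ converge in distribution in $\cC(K,\RR)$ to a
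Gaussian field.
\end{enumerate}
\end{theorem}

\begin{theorem}[Failure beyond the threshold]\label{t:example}
Fix a regular sequence with $\cI(\ve) = \infty$.  There is a measure~$\mu$
on a compact $\CAT(0)$ space~$\MM$, with $\MM$ and $\Smu$ both
$\ve$-bounded, such that every version of~$G$ is almost surely unbounded,
and
$$
  \sup_{\Smu} |G_n| \to \infty
  \quad\text{and}\quad
  \sqrt n\,\sup_{\MM}|F_n - F| \to \infty
  \quad\text{in probability.}
$$
\end{theorem}

\begin{cor}\label{c:loglog}
Let $\beta \in \RR$.  The bound
$\log N(r) = O(r^{-2}(\log\log\frac1r)^{-\beta})$ as $r \to 0$ on the
covering numbers of~$\Smu$ implies the conclusion of
Theorem~\ref{t:clt}(1), for all $\MM$ and all localized
finite-variance~$\mu$, if and only if $\beta > 2$.
\end{cor}
\begin{proof}
The bound is equivalent to $\ve$-boundedness for a regular sequence with
$\ve_j = 2^{-j/2}(\log j)^{-\beta/2}$ for large~$j$.  The inner sum in
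$\cI(\ve)$ is of order $2^pp^{-\beta}$, so the $p$th term is of order
$(p\log p)^{-\beta/2}$.
\end{proof}

\begin{remark}
The theorems determine what a regular entropy bound can guarantee.  An
individual space can satisfy the CLT for other reasons, as convex subsets
of Hilbert space do.  The space in Theorem~\ref{t:example} has infinite
dimension, so it is not stratified.  Remark~\ref{r:three} gives a
three-dimensional example for each entropy exponent above~$2$.
\end{remark}

\section{A square function estimate}\label{s:square}

\noindent
In this section $K$ is a compact $\CAT(0)$ space of diameter at most~$1$,
and $P$ is a finitely supported measure on~$K$.  Write $\|\cdot\|_2$ for
the norm of $L^2(P)$, and set
$$
  f_v(x) = \tfrac12 d(x,v)^2
  \quad\text{and}\quad
  d_P(u,v) = \|f_u - f_v\|_2.
$$
Since $|f_u - f_v| \leq d(u,v)$, a set of diameter~$r$ has $d_P$-diameter
at most~$r$.  The main estimate improves this by a factor that is square
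summable across scales, at the cost of splitting the set.

\begin{prop}\label{p:square}
Suppose that $2^J$ balls of radius~$\delta$ cover~$K$, where $J \geq 1$ is
an integer and $2^{-J} \leq \delta \leq 1$.  Let $R$ consist of $m$
consecutive powers of~$2$, each at most $\delta^3/\sqrt J$.  There are
functions $\alpha_r\colon K \to (0,2]$ for $r \in R$ with the following
properties.
\begin{enumerate}
\item
For every $v \in K$,
$\ \sum_{r\in R}\alpha_r(v)^2 \leq 22(1 + m/J)\delta^2$.
\item
Every subset of~$K$ of diameter at most $r \in R$ can be partitioned into
at most $2^{2^{13J}}$ pieces so that, for each of its points~$v$, the piece
containing~$v$ has $d_P$-diameter at most $132\,r\,\alpha_r(v)$.
\end{enumerate}
\end{prop}

The hypotheses remain in force until the proof ends in~\S\ref{b:split}.
Put $\tau = \delta^2/J$.

\subsection{A cost function}

For $v,x,w \in K$ and $0 < \lambda \leq \delta^2$, define
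$$
  D_{v,\lambda}(x,w)
  = f_v(x) + \frac{f_w(x) - f_v(x)}{\lambda} + \frac{d(v,w)^2}{2\lambda^2}.
$$
In a Hilbert space with $w = v + \lambda(q-v)$, this equals
$\frac12|x-q|^2 + \frac\lambda2|q-v|^2$.  It thus measures how well a short
step from $v$ to~$w$ describes the position of~$x$.

\begin{lemma}\label{l:cost}
The cost has the following properties.
\begin{enumerate}
\item
$D_{v,\lambda} \geq 0$, and $D_{v,\lambda}(x,w) \geq D_{v,\lambda}(x,v)$
if $d(v,w) \geq 2\lambda$.
\item
For each $q \in K$ there is $w \in K$ such that
$D_{v,\lambda}(x,w) \leq \frac12(d(x,q)^2 + \lambda)$ for all~$x$.
\item
Fix $v' \in K$.  Put $\Delta = f_v - f_{v'}$ and
$c(w) = (d(v,w)^2 - d(v',w)^2)/(2\lambda)$, and let $w^*$ be the midpoint
of $v'$ and~$w$.  Then
\begin{align}
  D_{v',\lambda}(x,w)
  &= D_{v,\lambda}(x,w) + \frac{\Delta(x) - c(w)}\lambda - \Delta(x),
  \label{eq:move}\\
  D_{v,\lambda/2}(x,w^*)
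  &\leq D_{v,\lambda}(x,w) - \frac{\Delta(x) - c(w)}\lambda
   + \frac{d(v,v')^2}{\lambda^2}.
  \label{eq:halve}
\end{align}
\end{enumerate}
\end{lemma}
\begin{proof}
The inequality $f_v(x) - f_w(x) \leq d(x,v)d(v,w)$ gives
$$
  D_{v,\lambda}(x,w) \geq \tfrac12\bigl(d(x,v) - d(v,w)/\lambda\bigr)^2.
$$
This proves~(1), because $d(x,v) \leq 1$ and $D_{v,\lambda}(x,v) = f_v(x)$.
For~(2), take the point~$w$ in~\eqref{eq:cat}, for which
$d(v,w) = \lambda d(v,q)$.  Equation~\eqref{eq:move} is immediate from the
definitions.  For~\eqref{eq:halve}, substitute two consequences
of~\eqref{eq:cat}:
$$
  2f_{w^*} \leq f_w + f_v - \Delta
  \quad\text{and}\quad
  2d(v,w^*)^2 \leq d(v,v')^2 + \tfrac12 d(v,w)^2 + \lambda c(w).
  \qedhere
$$
\end{proof}

\subsection{Optimal mixtures}

From now on $x$ ranges over the support of~$P$.  Call a function~$g$ of~$x$
\emph{small} if $\int e^{g/\tau}dP \leq 1$.  A function below a small
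function is small.  If $g$ is small, then $P(g > y) \leq e^{-y/\tau}$, so
its positive part satisfies
\begin{equation}\label{eq:small}
  \int g_+\,dP \leq \tau
  \quad\text{and}\quad
  \|g_+\|_2 \leq \sqrt2\,\tau.
\end{equation}
For a finitely supported measure~$\rho$ on~$K$, define
$$
  U^\rho_{v,\lambda}(x)
  = -\tau\log\int e^{-D_{v,\lambda}(x,w)/\tau}\rho(dw) \geq 0.
$$

\begin{lemma}\label{l:optimal}
Among finitely supported measures, $\int U^\rho_{v,\lambda}\,dP$ has a
minimizer $\rho_{v,\lambda}$ supported within distance $2\lambda$ of~$v$.
The corresponding function $U_{v,\lambda}$ has the property that
$U_{v,\lambda} - U^\rho_{v,\lambda}$ is small for every~$\rho$.  Moreover,
$$
  \int U_{v,\lambda}\,dP \leq 2\delta^2
  \quad\text{and}\quad
  \int e^{U_{v,\lambda}/\tau}dP \leq e^{2J}.
$$
\end{lemma}
\begin{proof}
As $w$ varies, the vectors $(e^{-D_{v,\lambda}(x,w)/\tau})_x$ form a
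compact subset of a finite-dimensional open orthant.  Its convex hull is
compact, so a minimizer exists.  By Lemma~\ref{l:cost}(1), any mass farther
than $2\lambda$ from~$v$ can be moved to~$v$.  The derivative of the
objective along $(1-s)\rho_{v,\lambda} + s\rho$ at $s = 0$ is
$$
  \tau\Bigl(1 - \int e^{(U_{v,\lambda} - U^\rho_{v,\lambda})/\tau}dP\Bigr).
$$
It is nonnegative, which proves smallness.  Finally, let $\rho$ give equal
weights to the points that Lemma~\ref{l:cost}(2) assigns to the centers of
the $2^J$ balls.  Then
$U^\rho_{v,\lambda} \leq \delta^2 + \tau J\log2 \leq 2\delta^2 = 2J\tau$.
The two bounds follow from minimality and smallness, respectively.
\end{proof}

Fix one minimizer for each $(v,\lambda)$.  The kernel
$$
  k_{v,\lambda}(x,w) = e^{(U_{v,\lambda}(x) - D_{v,\lambda}(x,w))/\tau}
$$
is a probability density in~$w$ with respect to~$\rho_{v,\lambda}$.  For a
function $h$ of $(x,w)$, or of $w$ alone, write
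$$
  Q_{v,\lambda}h(x) = \int h(x,w)\,k_{v,\lambda}(x,w)\,\rho_{v,\lambda}(dw).
$$

\begin{lemma}\label{l:jensen}
If a map $w \mapsto w^\circ$ satisfies
$D_{u,\lambda'}(x,w^\circ) \leq D_{v,\lambda}(x,w) + h(x,w)$ for all $x$
and~$w$, then $U_{u,\lambda'} - U_{v,\lambda} - Q_{v,\lambda}h$ is small.
\end{lemma}
\begin{proof}
Let $\rho$ be the pushforward of $\rho_{v,\lambda}$.  By Jensen's
inequality,
$$
  U^\rho_{u,\lambda'}
  \leq U_{v,\lambda} - \tau\log Q_{v,\lambda}(e^{-h/\tau})
  \leq U_{v,\lambda} + Q_{v,\lambda}h.
$$
Now apply Lemma~\ref{l:optimal} at $(u,\lambda')$.
\end{proof}

\begin{lemma}\label{l:ellipsoid}
Let $\cE_{v,\lambda} \subseteq L^2(P)$ be the image under $Q_{v,\lambda}$
of the unit ball of $L^2(\rho_{v,\lambda})$.  It can be partitioned into at
most $2^{6J2^{8J}}$ sets of diameter at most $4\sqrt\tau/J$.
\end{lemma}
\begin{proof}
Since $k_{v,\lambda}(x,w) \leq e^{U_{v,\lambda}(x)/\tau}$, the squared
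semiaxes of the ellipsoid $\cE_{v,\lambda}$ sum~to
$$
  \iint k_{v,\lambda}^2\,d\rho_{v,\lambda}\,dP
  \leq \int e^{U_{v,\lambda}/\tau}dP \leq e^{2J}.
$$
Put $\eta = \sqrt\tau/J$, so that
$1 \leq e^J/\eta = e^JJ^{3/2}/\delta \leq 2^{4J}$.  At most $2^{8J}$
semiaxes exceed~$\eta$.  Each point of the ellipsoid is within $\eta$ of
its projection to their span, which lies in a ball of radius~$e^J$.  By
comparing volumes, that ball has an $\eta$-net of at most
$(3\cdot2^{4J})^{2^{8J}} \leq 2^{6J2^{8J}}$ points.
\end{proof}

\subsection{Changing the scale and the base point}

Define the gain from halving~$\lambda$ by
$$
  b_{v,\lambda} = (U_{v,\lambda} - U_{v,\lambda/2})_+.
$$
The gains telescope, and they control the distance from $f_v - f_{v'}$ to a
multiple of the ellipsoid.

\begin{lemma}\label{l:telescope}
If $\lambda$ runs over $\ell$ consecutive powers of~$2$, each at
most~$\delta^2$, then
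$\sum_\lambda\int b_{v,\lambda}\,dP \leq 2\delta^2 + \ell\tau$.
\end{lemma}
\begin{proof}
By \eqref{eq:halve} with $v' = v$ and Lemma~\ref{l:jensen}, the function
$U_{v,\lambda/2} - U_{v,\lambda}$ is small.  Hence
$\int b_{v,\lambda}\,dP \leq \int(U_{v,\lambda} - U_{v,\lambda/2})\,dP +
\tau$ by~\eqref{eq:small}.  Sum over~$\lambda$, using
Lemma~\ref{l:optimal} at the largest scale and $U \geq 0$ at the smallest.
\end{proof}

\begin{lemma}\label{l:approx}
If $d(v,v') \leq r \leq \lambda \leq \delta^2$, then there are
$z \in 3r\,\cE_{v,\lambda}$ and $\xi \geq 0$ with $\|\xi\|_2 \leq 6\tau$
such that, pointwise on the support of~$P$,
$$
  |f_v - f_{v'} - z|
  \leq \frac{r^2}\lambda + \lambda(b_{v,\lambda} + b_{v',\lambda} + \xi).
$$
\end{lemma}
\begin{proof}
Take $\Delta$ and $c$ from Lemma~\ref{l:cost}(3).  On the support of
$\rho_{v,\lambda}$, one has $|c| \leq r(4\lambda + r)/(2\lambda) \leq 3r$.
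Thus $z = Q_{v,\lambda}c$ lies in $3r\,\cE_{v,\lambda}$.  Put
$$
  \psi = (\Delta - Q_{v,\lambda}c)/\lambda
  \quad\text{and}\quad
  \psi' = (\Delta - Q_{v',\lambda}c)/\lambda.
$$
Exchanging $v$ and~$v'$ negates both $\Delta$ and~$c$.  Apply
Lemma~\ref{l:jensen} to \eqref{eq:move} and~\eqref{eq:halve}, before and
after this exchange.  It shows that these four functions are small:
\begin{align*}
  g_1 &= U_{v',\lambda} - U_{v,\lambda} - \psi + \Delta, &
  g_3 &= U_{v,\lambda/2} - U_{v,\lambda} + \psi - r^2/\lambda^2,\\
  g_2 &= U_{v,\lambda} - U_{v',\lambda} + \psi' - \Delta, &
  g_4 &= U_{v',\lambda/2} - U_{v',\lambda} - \psi' - r^2/\lambda^2.
\end{align*}
Since $g_1 + g_2 = \psi' - \psi$, it follows that
$$
  \psi \leq \frac{r^2}{\lambda^2} + b_{v,\lambda} + g_3
  \quad\text{and}\quad
  -\psi \leq \frac{r^2}{\lambda^2} + b_{v',\lambda} + g_1 + g_2 + g_4.
$$
Take $\xi = \sum_{i=1}^4(g_i)_+$ and use~\eqref{eq:small}.
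\end{proof}

\subsection{Splitting and counting: proof of Proposition~\ref{p:square}}
\label{b:split}

Because Lemma~\ref{l:approx} holds pointwise, $\lambda$ can be chosen
separately for each~$x$.

\begin{proof}[Proof of Proposition~\ref{p:square}]
Let $\Theta$ be the set of powers of~$2$ in $[\sqrt\tau,1]$, and let
$t_0 < 2\sqrt\tau$ be its least element.  Then
$|\Theta| \leq 1 + J + \frac12\log_2J \leq 2J$, and
$r \leq r/t \leq \delta^2$ for $r \in R$ and $t \in \Theta$.  Define
$$
  a_{v,r}(x) = \max\bigl(\{t_0\} \cup
  \{2t : t \in \Theta,\ b_{v,r/t}(x) > t^2\}\bigr),
  \qquad
  \alpha_r(v) = \|a_{v,r}\|_2.
$$
For $b \geq 0$, the sum of $t^2$ over powers $t$ of~$2$ with $t^2 < b$ is
at most~$\frac43b$.  Grouping the pairs $(r,t)$ by $\lambda = r/t$
therefore gives
$$
  \sum_{r\in R}a_{v,r}^2
  \leq 4m\tau + \frac{16}3\sum_\lambda b_{v,\lambda},
$$
where $\lambda$ runs over at most $m + 2J$ consecutive powers of~$2$.  By
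Lemma~\ref{l:telescope}, the integral of the right side is at most
$\frac{28}3m\tau + \frac{64}3\delta^2$.  This proves~(1).

For~(2), first split the given set according to the least power $\alpha$
of~$2$ with $\alpha \geq \alpha_r(v)$.  As $\alpha \in \Theta \cup \{2\}$,
there are at most $2J+1$ classes.  Fix a class~$B$ and a point $v \in B$.
For $u \in B$ and $t \in \Theta$, let $z_t^u \in 3r\,\cE_{v,r/t}$ and
$\xi_t^u$ come from Lemma~\ref{l:approx} with $v' = u$ and $\lambda = r/t$.
By Lemma~\ref{l:ellipsoid}, $B$ splits into at most
$2^{12J^22^{8J}} \leq 2^{2^{12J}}$ pieces such that any $u,u'$ in one piece
satisfy
$$
  \|z_t^u - z_t^{u'}\|_2 \leq 12\,r\sqrt\tau/J
  \quad\text{for all } t \in \Theta.
$$
The total number of pieces is at most $(2J+1)2^{2^{12J}} \leq 2^{2^{13J}}$.

Fix $u,u'$ in one piece.  Given~$x$, let $t$ be the largest of
$a_{v,r}(x)$, $a_{u,r}(x)$, and $a_{u',r}(x)$.  If $t = 2$, then
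$|f_u(x) - f_{u'}(x)| \leq r \leq rt$.  Otherwise $t \in \Theta$, and the
definition of~$a$ forces $b_{v,r/t}$, $b_{u,r/t}$, and $b_{u',r/t}$ to be
at most $t^2$ at~$x$.  Lemma~\ref{l:approx} then gives
$|f_v - f_u - z_t^u| \leq 3rt + r\xi_t^u/t$ at~$x$, and likewise for~$u'$.
In either case,
$$
  |f_u - f_{u'}| \leq 6r(a_{v,r} + a_{u,r} + a_{u',r})
  + \sum_{t\in\Theta}
  \Bigl(\frac rt(\xi_t^u + \xi_t^{u'}) + |z_t^u - z_t^{u'}|\Bigr).
$$
Take norms.  Since $\sum_{t\in\Theta}1/t \leq 2/\sqrt\tau$ and
$\sqrt\tau \leq \alpha$,
$$
  d_P(u,u') \leq 18r\alpha + 24r\sqrt\tau + 24r\sqrt\tau \leq 66\,r\alpha.
$$
As $\alpha \leq 2\alpha_r$ throughout~$B$, this proves~(2).
\end{proof}

\section{Proof of the CLT below the threshold}\label{s:clt}

\subsection{Chaining}

The next lemma feeds Proposition~\ref{p:square} into the standard generic
chaining argument \cite[Chapter~2]{Tal}.  Let $\zeta_1,\zeta_2,\dots$ be
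independent uniform signs.

\begin{lemma}\label{l:chain}
Let $K$ be a compact $\ve$-bounded $\CAT(0)$ space of diameter at most~$1$,
where $\cI(\ve) < \infty$.  There is a function $\varphi$, with
$\varphi(\eta) \to 0$ as $\eta \to 0$, such that
$$
  \EE\sup_{d(u,v)\leq\eta}
  \Bigl|\sum_{i=1}^n\zeta_is_i\bigl(f_u(y_i) - f_v(y_i)\bigr)\Bigr|
  \leq \varphi(\eta)\Bigl(\sum_{i=1}^n s_i^2\Bigr)^{1/2}
$$
for all $n$, all $y_1,\dots,y_n \in K$, and all $s_1,\dots,s_n \in \RR$.
\end{lemma}
\begin{proof}
Normalize so that $\sum s_i^2 = 1$, and let $P$ put mass $s_i^2$ at~$y_i$.
No constant below depends on~$P$.  By Hoeffding's inequality, the
continuous field $Z(v) = \sum\zeta_is_if_v(y_i)$ satisfies
\begin{equation}\label{eq:hoeffding}
  \bP\bigl(|Z(u) - Z(v)| > y\,d_P(u,v)\bigr) \leq 2e^{-y^2/2}
  \quad\text{for } y > 0.
\end{equation}
Multiply $\ve$ by a constant so that $2^{2^j}$ balls of radius $\ve_j$
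cover~$K$, and let $r_j$ be the power of~$2$ in $[2\ve_j,4\ve_j)$.

Given~$p$, set $J = 2^p$ and $\delta = \ve_p$, and consider the block
$16J \leq j < 32J$.  By regularity, $\delta \geq \theta^p/C$ and
$r_j \leq C(1-\theta)^{16J}$.  So for all large~$p$, one has
$2^{-J} \leq \delta \leq 1$ and $r_j \leq \delta^3/\sqrt J$ throughout the
block.  Regularity also shows that these $r_j$ lie among $CJ$ consecutive
powers of~$2$, each taken at most $C$ times.  Hence
Proposition~\ref{p:square}(1) gives
$\sum_j\alpha_{r_j}(v)^2 \leq C\ve_p^2$ on the block.

For each $j$ in the block, partition $K$ into at most $2^{2^j}$ sets of
diameter at most~$r_j$, and split each of them by
Proposition~\ref{p:square}(2).  At most $2^{2^{j+1}}$ pieces result.  Let
$\ell_j(v)$ be the $d_P$-diameter of the piece containing~$v$.  By the
Cauchy--Schwarz inequality,
$$
  \sum_{16J\leq j<32J}2^{j/2}\ell_j(v)
  \leq C\ve_p\Bigl(\sum_{j<2^{p+5}}2^j\ve_j^2\Bigr)^{1/2}.
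$$
Let $\cI_p$ be the tail of the series $\cI(\ve)$ starting at its $p$th
term.  Since $\ve_p \leq C\ve_{p+5}$, summing over blocks shows that for
all large~$p$,
\begin{equation}\label{eq:tail}
  \sup_{v\in K}\sum_{j\geq2^{p+4}}2^{j/2}\ell_j(v) \leq C\,\cI_p.
\end{equation}

Choose a point in each piece at level~$j$.  Let $T_j$ be the set of chosen
points and $\pi_jv$ the one in the piece containing~$v$.  Fix a large~$p$
and put $j_0 = 2^{p+4}$.  Let $\Lambda$ be the least nonnegative number
such that
$$
  |Z(u) - Z(u')| \leq \Lambda\,2^{j/2}d_P(u,u')
  \quad\text{for all } j \geq j_0 \text{ and } u,u' \in T_j \cup T_{j+1}.
$$
There are at most $2^{2^{j+4}}$ pairs at level~$j$, so \eqref{eq:hoeffding}
and a union bound give $\EE\Lambda \leq C$.  Now $\pi_jv \to v$ and
$d_P(\pi_jv,\pi_{j+1}v) \leq \ell_j(v) + \ell_{j+1}(v)$.  If
$d(u,v) \leq \eta$, then also
$d_P(\pi_{j_0}u,\pi_{j_0}v) \leq \eta + \ell_{j_0}(u) + \ell_{j_0}(v)$.
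Telescoping along both chains and using~\eqref{eq:tail} yields
$$
  |Z(u) - Z(v)| \leq \Lambda\bigl(2^{j_0/2}\eta + C\,\cI_p\bigr).
$$
Take $\varphi(\eta)$ to be the infimum of $C(2^{j_0/2}\eta + \cI_p)$ over
large~$p$.
\end{proof}

\subsection{Convergence}

\begin{proof}[Proof of Theorem~\ref{t:clt}]
For~(1), let $K$ be the closed ball of radius~$\frac12$ about the apex
of~$\Tmu$.  It is complete and $\CAT(0)$, and it is $\ve$-bounded by
Lemma~\ref{l:shift}, so it is compact.  Write $X_i = \|X_i\|W_i$ with
$W_i \in \Smu$.  For $V \in \Smu$,
$$
  \langle X_i,V\rangle = \|X_i\|\bigl(1 - 4f_{V/2}(W_i/2)\bigr).
$$
Symmetrization \cite[Lemma~2.3.1]{vdVW} bounds the expected supremum of a
centered empirical process by twice that of the uncentered sum with random
signs.  Apply it, and then apply Lemma~\ref{l:chain} conditionally on the
sample, with $s_i = \|X_i\|/\sqrt n$.  The result is
$$
  \EE\sup_{d(U,V)\leq\eta}|G_n(U) - G_n(V)|
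  \leq 8\,\varphi(\eta/2)\bigl(\EE\|X_1\|^2\bigr)^{1/2}
  \quad\text{for all } n.
$$
The finite-dimensional distributions of~$G_n$ converge to those of~$G$ by
the multivariate CLT.  Together with the display and the Arzel\`a--Ascoli
theorem, this makes $(G_n)$ tight in $\cC(\Smu,\RR)$.  Every subsequential
limit is a continuous version of~$G$, which proves~(1).  For~(2), rescale
$K$ to diameter at most~$1$ and repeat the argument with $y_i = x_i$ and
$s_i = 1/\sqrt n$.
\end{proof}

\section{Construction of unbounded Gaussian tangent fields}\label{s:example}

\noindent
Fix a regular sequence~$\ve$.  For $p \geq 1$, let
$I_p = \{j : 2^{p-1} \leq j < 2^p\}$, and set
$$
  \sigma_p^2 = \sum_{j\in I_p}2^j\ve_j^2,
  \qquad
  \eta_p^2 = \sum_{j\in I_p}\ve_j^2,
  \qquad
  w_j = 2^{j/2}\ve_j/\sigma_p \quad (j \in I_p).
$$
Then $\sum_{j\in I_p}w_j^2 = 1$, and $\eta_p \leq C\ve_p$ because
$2^{p-1} \geq p$.  Moreover,
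\begin{equation}\label{eq:blocks}
  \cI(\ve) \leq \sum_p\ve_p\sum_{q\leq p}\sigma_q
  \leq C\sum_q\ve_q\sigma_q.
\end{equation}

\subsection{Cones that encode subsets}

Let $\Omega_p$ be the set of binary words of length~$2^p$.  For
$j \in I_p$, form a bipartite graph whose vertices are the words
$\omega \in \Omega_p$ and the subsets $A \subseteq \{0,1\}^j$.  Join
$\omega$ to~$A$ by an edge of length $\pi/2$ when the prefix $\omega|_j$ of
length~$j$ lies in~$A$.  No cycle is shorter than~$2\pi$, so the graph is
$\CAT(1)$, and the Euclidean cone~$L_j$ over it is $\CAT(0)$
\cite[Theorem~II.3.14]{BH}.  Vertices are unit vectors in~$L_j$.  Distinct
vertices of the same kind make an angle of~$\pi$, and
\begin{equation}\label{eq:incidence}
  \langle\omega,A\rangle = \mathbf 1\{\omega|_j \in A\} - 1.
\end{equation}
The cone has one quadrant for each edge.  Write its points as
$s\omega + tA$ with $s,t \geq 0$, where $st = 0$ unless $\omega$ and~$A$
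are adjacent.  The coordinate~$t$ is the distance to the convex union of
the rays through~$\Omega_p$, so it is a convex function.

In $\prod_{j\in I_p}L_j$, consider the diagonal
$$
  \Sigma_p = \bigl\{(sw_j\omega)_{j\in I_p} :
  \omega \in \Omega_p,\ 0 \leq s \leq \ve_p\bigr\}.
$$
In the induced metric it is a tree with $|\Omega_p|$ legs of
length~$\ve_p$.  It is therefore geodesic, and hence convex.  Let $Y_p$
consist of the points within distance $\eta_p$ of~$\Sigma_p$ whose $j$th
component has $t \leq \ve_j$ for each $j \in I_p$.  This set is closed and
convex, and it lies within $C\ve_p$ of the apex.  Thus
$$
  Y = \prod_{p\geq1}Y_p
$$
is a closed convex subset of the $\ell^2$-product $L$ of all the~$L_j$,
based at their apexes.  The space $L$ is a complete $\CAT(0)$ cone whose
pairing is the sum of the pairings in the factors.

\begin{lemma}\label{l:entropy}
The space $Y$ is $\ve$-bounded, and hence compact.
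\end{lemma}
\begin{proof}
Fix $n \geq 1$, and alter a point of~$Y$ block by block.
\begin{enumerate}
\item[(i)] If $p > n$, replace block~$p$ by the apex.
\item[(ii)] If $p \leq n < 2^{p-1}$, replace block~$p$ by the nearest point
of~$\Sigma_p$.
\item[(iii)] If $2^{p-1} \leq n$, set $t = 0$ in each component
$j \in I_p$ with $j > n$.
\end{enumerate}
The squared displacement is at most
$C\sum_{p>n}\ve_p^2 + \sum_{j>n}\ve_j^2 \leq C\ve_n^2$.  The altered point
is specified by the following data:
\begin{itemize}
\item one word for each block of type~(ii), taking at most $2^{n+1}$ bits
in all;
\item one word of length at most $2n$ for each of the fewer than $2n$
components in blocks of type~(iii);
\item one subset $A$ for each $j \leq n$, taking at most $2^{n+1}$ bits in
all;
\item at most $4n$ real coordinates in $[0,C]$.
\end{itemize}
Rounding the real coordinates down to multiples of $\ve_n/n$ moves the
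point by at most~$2\ve_n$, and they then take $Cn^2$ bits in all.  So $Y$
is covered by $2^{C2^n}$ sets of diameter at most $C\ve_n$.  Apply
Lemma~\ref{l:shift}.
\end{proof}

\subsection{The space and the measure}

Let
$$
  T' = \{(s,sy) : s \geq 0,\ y \in Y\} \subseteq \RR \times L.
$$
This subcone is convex.  Indeed, any two rays from the apex of~$L_j$ lie in
a convex flat sector or a line.  Computing there, factor by factor, shows
that the point at fraction~$\lambda$ from $(s,sy)$ to $(s',s'y')$ is
$(s'',s''y'')$, where $s'' = (1-\lambda)s + \lambda s'$ and $y''$ lies on
the geodesic from $y$ to~$y'$.  The unit sphere of~$T'$ is the image of~$Y$
under
$$
  y \mapsto \hat y = (1,y)/\sqrt{1 + \|y\|^2}.
$$
This map is injective.  It is $1$-Lipschitz because
$d(sV,s'V')^2 = (s-s')^2 + ss'd(V,V')^2$ for unit vectors $V,V'$ of a cone.

Glue two further rays, with unit vectors $z_1$ and~$z_2$, to the apex~$o$
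of~$T'$.  Let $\MM$ be the closed unit ball of the resulting cone~$T$.
Then $\MM$ is a compact $\CAT(0)$ space, its tangent cone at~$o$ is~$T$,
and $\log_o$ is the inclusion.  Both $S_o\MM$ and~$\MM$ are $\ve$-bounded,
by Lemmas~\ref{l:entropy} and~\ref{l:shift}.

For sequences $\omega = (\omega_p) \in \prod_p\Omega_p$ and $A = (A_j)$
with $A_j \subseteq \{0,1\}^j$, define $x(\omega)$ and $v(A)$ in~$L$ by
$$
  x(\omega)_j = \ve_pw_j\,\omega_p
  \quad\text{and}\quad
  v(A)_j = \ve_jA_j
  \qquad (j \in I_p).
$$
Both lie in~$Y$: block~$p$ of $x(\omega)$ is in~$\Sigma_p$, and block~$p$
of $v(A)$ is at distance $\eta_p$ from the apex.  Their lengths do not
depend on $\omega$ or~$A$.  Let $\mu$ be the mixture, with weights
$\frac13$ each, of the point mass at~$z_1$, the point mass at~$z_2$, and
the law of $\hat x(\omega)$ for independent uniform words~$\omega_p$.

\begin{lemma}\label{l:mean}
The Fr\'echet mean of $\mu$ is~$o$.
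\end{lemma}
\begin{proof}
Each unit vector $V$ has pairing $-1$ with the whole support of at least
two of the three parts of~$\mu$.  Hence
$\int\langle x,V\rangle\mu(dx) \leq -\frac13$, and
$F(sV) \geq F(o) + s^2/2 + s/3$ for $0 \leq s \leq 1$.
\end{proof}

\subsection{Unboundedness}

\begin{proof}[Proof of Theorem~\ref{t:example}]
For $j \in I_p$ and $u \in \{0,1\}^j$, the set
$H_{j,u} = \{\hat x(\omega) : \omega_p|_j = u\}$ has measure $2^{-j}/3$.
Write $\emptyset$ for the sequence of empty sets.  By~\eqref{eq:incidence},
there is a constant $\gamma > 0$ such that, on the support of~$\mu$,
\begin{equation}\label{eq:pairing}
  \langle\,\cdot\,,\hat v(A)\rangle
  - \langle\,\cdot\,,\hat v(\emptyset)\rangle
  = \gamma\sum_p\sum_{j\in I_p}\ve_pw_j\ve_j
    \sum_{u\in A_j}\mathbf 1_{H_{j,u}}.
\end{equation}
Let $\Xi_q$ be the maximum of $G(\hat v(A))$ over the finitely many $A$
with $A_j = \emptyset$ for all $j \geq 2^q$.  Its law does not depend on
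the version of~$G$.  To compute with it, realize $G(V)$ as
$B(\langle\,\cdot\,,V\rangle)$, where $B$ is the centered Gaussian process,
linear on $L^2(\mu)$, with $\EE B(g)^2 = \operatorname{Var}_\mu(g)$.  The
variable $g_{j,u} = B(\mathbf 1_{H_{j,u}})$ has variance at least
$2^{-j}/4$.  By~\eqref{eq:pairing}, the maximum is attained at
$A_j = \{u : g_{j,u} > 0\}$ for $j < 2^q$.  Therefore
$$
  \EE\,\Xi_q
  = \gamma\sum_{p\leq q}\sum_{j\in I_p}\ve_pw_j\ve_j\sum_u\EE(g_{j,u})_+
  \geq \frac\gamma{2\sqrt{2\pi}}\sum_{p\leq q}\ve_p\sigma_p,
$$
using $\sum_{j\in I_p}w_j2^{j/2}\ve_j = \sigma_p$.  The right side tends to
infinity by~\eqref{eq:blocks}.

Each $G(V)$ has variance at most~$1$, so the Gaussian Poincar\'e inequality
gives $\operatorname{Var}\Xi_q \leq 1$.  Hence the increasing sequence
$\Xi_q$ tends to infinity almost surely, and $G$ is almost surely
unbounded.  For every $y$ and~$q$, the multivariate CLT gives
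$$
  \limsup_{n\to\infty}\bP\Bigl(\sup_{\Smu}G_n \leq y\Bigr)
  \leq \bP(\Xi_q \leq y).
$$
Letting $q \to \infty$ shows that $\sup G_n \to \infty$ in probability.
Finally, $\mu$ is supported on unit vectors, so
$\sqrt n\,(F_n - F) = -G_n$ on $\Smu \subseteq \MM$.
\end{proof}

\begin{remark}
The failure concerns the fields only.  Almost surely, each of the three
parts of~$\mu$ eventually holds less than half of the sample, and the proof
of Lemma~\ref{l:mean} then puts the empirical Fr\'echet mean at~$o$.
\end{remark}

\begin{remark}
Zinn's refinement \cite{Zinn} of the Jain--Marcus theorem asks that every
Gaussian field with $L^2$ increments dominated by the metric have a
continuous version.  Theorem~\ref{t:clt} goes beyond that hypothesis as
well.  Let the $g_{j,A}$ be independent standard Gaussians.  The field
$(s_j\omega_j + t_jA_j)_j \mapsto \sum_jt_jg_{j,A_j}$ on~$Y$ has dominated
increments, and its expected supremum is at least a constant times
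$\sum_j2^{j/2}\ve_j$.  This sum diverges for every sequence in the proof of
Corollary~\ref{c:loglog}, including those with $\beta > 2$.
\end{remark}

\begin{remark}\label{r:three}
Let $\ve_j = 2^{-j/a}$ with $a > 2$, which corresponds to
$\log N(r) = O(r^{-a})$.  Then the space in Theorem~\ref{t:example} can be
taken of topological dimension~$3$.  For each~$p$ keep only $j = 2^{p-1}$,
and glue these cones~$L_j$ at their apexes instead of multiplying them.
Let $Y$ be the union of the two-dimensional sets
$\{s \leq \ve_p,\ t \leq \ve_j\} \subseteq L_j$, which are convex because
$s$ is a convex function for the same reason as~$t$.  The sets with $p > n$
lie within $C\ve_n$ of the apex.  A point in any other set is specified to
precision $C\ve_n$ by~$p$, a word, two rounded coordinates, and a
subset~$A$ if $j \leq n$.  So $Y$ is $\ve$-bounded.  Build $\MM$ and $\mu$
as before, replacing $x(\omega)$ by $\ve_p\omega$, where $p$ has
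probability~$2^{-p}$ and $\omega \in \Omega_p$ is uniform.  The computation
above, for the single index~$j$, shows that the expected maximum of~$G$
over the directions $\widehat{\ve_jA}$ is at least a constant times
$2^{-p/2}\ve_p2^{j/2}\ve_j$.  This tends to infinity with~$p$, and the
proof ends in the same way.
\end{remark}

\end{document}
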